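\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand*{\trans}{^{\top}}
\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\normF}[1]{\lVert#1\rVert_{\mathsf F}}
\newcommand*{\uu}{\bm u}
\newcommand*{\udet}{\bm u_{\mathrm{det}}}
\newcommand*{\uran}{\bm u_{\mathrm{ran}}}
\newcommand*{\R}{\mathbb R}
\newcommand*{\eps}{\varepsilon}

\title{Limits on the accuracy of thin SVD algorithms based on global sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the singular value decomposition (SVD) of a tall-and-skinny matrix with \(n\) columns and condition number at most \(\kappa\) can be computed by processes that communicate through global sums and pivot searches.
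Suppose that there are \(r<n/2\) synchronizations, whose sums obey the standard worst-case error bound with unit roundoffs \(\uu_1,\dotsc,\uu_r\).
Suppose also that there are sufficiently many processes, and that their messages are semialgebraic functions of bounded complexity.
We prove that a relative error \(\eps\geq\uu_r\) in the smallest singular value can be guaranteed only if \(\eps\geq c\min\{1,\uu_1\dotsm\uu_r\kappa^2\}\) for deterministic algorithms, and only if \(\eps\geq c\min\{1,(\uu_1\dotsm\uu_{r-1})^2\uu_r\kappa^2\}\) for randomized algorithms, where \(c>0\) is independent of \(\kappa\) and of the precisions.
Both bounds are attained up to constants.
For one synchronization we also treat arbitrary encodings and exact integer sums.
When \(n\eps\) and the failure probability are small, the sums must carry, to leading order, \(\frac12n(n+1)\log_2(\kappa^2/\eps)\) bits, as many as a higher precision Gram matrix.
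In these models, the condition number is squared whether or not a Gram matrix is formed.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
Let \(A\in\R^{m\times n}\), \(m\gg n\), be a full-rank matrix whose rows are distributed over \(p\) processes.
We consider its thin SVD
\begin{equation} \label{prob:svd}
    A=U\Sigma V\trans,
\end{equation}
and ask how many synchronizations, and how much precision in each, are needed to compute it to a given accuracy.

Many fast algorithms for~\eqref{prob:svd} communicate only through global sums, which communication libraries provide as an optimized primitive.
Carson, Ma, and Shao~\cite{CMS2026}, following the mixed precision Cholesky QR algorithm~\cite{YTD2015}, sum the local Gram matrices once in a higher precision \(\uu_h\).
Their bound on the relative error of the singular values is \(O(\uu)+O(\uu_h)\kappa^2(B)\), where \(\uu\) is the working precision and \(B\) is \(A\) with normalized columns.
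They report a speedup of about two over tall-and-skinny QR (TSQR)~\cite{DGHL2012}, which merges triangular factors along a tree and needs no higher precision.

One can also spend synchronizations instead of precision.
Several algorithms form a Gram matrix repeatedly~\cite{FKNYY2020,SW2002,YNYF2015}, and others first precondition \(A\) with a random sketch~\cite{B2022,GCI2026}.
Liu and Fasi~\cite{LF2026} compare ten preconditioners.
They find that a step at precision \(\uu\) reduces the condition number by a factor of about \(\sqrt{\uu}\) if it forms a Gram matrix, and of about \(\uu\) otherwise.

These results concern particular algorithms.
They leave open whether the processes could sum something better than a Gram matrix, such as a nonlinear function of their local triangular factors.
Classical communication lower bounds~\cite{DGHL2012,SCKD2014} do not answer this question, because they do not involve rounding errors.
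Bit complexity bounds for streaming and distributed linear algebra~\cite{CW2009,GLPSWY2024} hold up to constant or logarithmic factors, and so cannot distinguish \(\log\kappa\) from \(\log\kappa^2\).

We answer the question with two lower bounds.
The first, Theorem~\ref{thm:rounds}, covers \(r<n/2\) adaptive synchronizations with unit roundoffs \(\uu_1,\dotsc,\uu_r\).
The messages may have any fixed length and may be any semialgebraic functions of bounded complexity, provided that there are sufficiently many processes.
Define
\begin{equation} \label{eq:effective}
    \udet=\uu_1\uu_2\dotsm\uu_r,\qquad
    \uran=(\uu_1\uu_2\dotsm\uu_{r-1})^2\,\uu_r .
\end{equation}
In the range of errors between \(\uu_r\) and \(1\), the best relative error that can be guaranteed is of order \(\udet\kappa^2\) for deterministic algorithms and of order \(\uran\kappa^2\) for randomized algorithms.
Thus randomization is worth exactly a doubling of the precision in every synchronization but the last.
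The deterministic bound also applies to the loss of orthogonality of \(U\) when the backward error is small.

Bounded complexity excludes operations on digits, such as the splittings used in reproducible summation~\cite{DN2015}, which trade precision for message length.
Our second lower bound, Theorem~\ref{thm:bits}, permits all such operations in the case of one synchronization, \(n\geq3\), and polynomially many processes.
For small error and small failure probability, it shows that no encoding needs fewer bits, to leading order, than the Gram matrix used in~\cite{CMS2026}.
Both lower bounds are worst-case statements about the standard model of rounding errors, as are the impossibility results in~\cite{DDHK2008}.
Their constants are not of practical size.

The idea behind Theorem~\ref{thm:rounds} is that no single row reveals that a matrix has low rank.
A sum of local functions is therefore smooth near a generic low-rank matrix.
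A deterministic algorithm sees only a few directions to first order, and in the other directions a perturbation of size \(\sqrt{\uu}\) is hidden by rounding errors.
Hiding an input in the kernel of the available information is a classical device~\cite{TWW1988}, and Lemma~\ref{lem:smooth} is a simple relative of the Bernstein inequalities for algebraic functions~\cite{RY1997}.
The proof of Theorem~\ref{thm:bits} adapts the scale-by-scale decoding argument of~\cite{DIPW2010}, and uses a sampling property of great circles in the spirit of~\cite{KR2011}.

Section~\ref{sec:algorithm} defines the class of algorithms and describes two of its members.
Section~\ref{sec:accuracy} contains the upper and lower bounds, and Section~\ref{sec:consequences} applies them to existing methods.

Throughout, \(\norm{\cdot}\) is the Euclidean or spectral norm and \(\normF{\cdot}\) is the Frobenius norm.
The singular values are \(\sigma_1(A)\geq\dotsb\geq\sigma_n(A)\), and \(\kappa(A)=\sigma_1(A)/\sigma_n(A)\).
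The symbol \(\kappa\) alone is a given upper bound on \(\kappa(A)\).
We set \(N=n(n+1)/2\), write \(e_i\) for the coordinate vectors and \(\mathbf 1\) for the vector of ones, and mark computed quantities with a hat.
All unit roundoffs lie in \((0,1/2]\), and all functions and events are assumed to be measurable.

\section{Thin SVD algorithms based on global sums}
\label{sec:algorithm}
Process \(i\) holds a block \(A_i\) of at least one row of \(A\).
In the \(t\)-th synchronization, \(1\leq t\leq r\), it evaluates at most \(k\) real summands \(f_{i\ell}(A_i)\) and at most \(k\) real keys \(g_{i\ell}(A_i)\), where \(k\geq1\).
All processes then receive the following results for each \(\ell\).
\begin{enumerate}
    \item A \emph{global sum}: a number \(\hat s_\ell\) such that
    \begin{equation} \label{eq:sum}
        \Bigl\lvert\hat s_\ell-\sum_{i=1}^pf_{i\ell}(A_i)\Bigr\rvert
        \leq\uu_t\sum_{i=1}^p\abs{f_{i\ell}(A_i)}.
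    \end{equation}
    \item A \emph{pivot search}: an index \(i\) that maximizes \(g_{i\ell}(A_i)\), called the winner, together with the exact block \(A_i\).
    Ties are broken arbitrarily.
\end{enumerate}
The bound~\eqref{eq:sum} corresponds to one rounding error in each summand; the usual bound~\cite[Chapter~4]{H2002} is larger by a factor that depends on \(p\).
Pivot searches include maxima, minima, and broadcasts.
We call the list of results the \emph{transcript}, and call it \emph{admissible} for \(A\) if it obeys these rules.
The summands and keys may depend in any way on the earlier results, on the precisions, and on \(\kappa\).
Local computations are exact.
This only strengthens the lower bounds, since an analysis in the standard model must cover the case in which local rounding errors vanish.

We consider two requirements on the output.
The first is that a number \(\hat\sigma\), computed from the transcript, satisfies
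\begin{equation} \label{eq:task-sv}
    \abs{\hat\sigma-\sigma_n(A)}\leq\eps\,\sigma_n(A).
\end{equation}
The second is that
\begin{equation} \label{eq:task-orth}
    \norm{\hat U\trans\hat U-I}\leq\eps,\qquad
    \norm{A-\hat U\hat R}\leq\eta\norm{A},
\end{equation}
where \(\hat R\in\R^{n\times n}\) is computed from the transcript, and process \(i\) computes its rows of \(\hat U\) from \(A_i\) and the transcript.
This covers both the SVD, with \(\hat R=\hat\Sigma\hat V\trans\), and the QR factorization.

A deterministic algorithm \emph{guarantees} a requirement if the requirement holds for every real \(A\) with \(\kappa(A)\leq\kappa\) and every admissible transcript.
A randomized algorithm also uses a shared random seed.
It has \emph{failure probability} \(\theta\) if, for every such \(A\), with probability at least \(1-\theta\) the requirement holds for all admissible transcripts.

A function is \emph{semialgebraic of complexity \(d\)} if its graph is a Boolean combination of at most \(d\) polynomial equations and inequalities of degree at most \(d\), with arbitrary real coefficients.
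An algorithm has complexity \(d\) if all its summands and keys have this property as functions of the local block.
Any fixed number of arithmetic operations, square roots, comparisons, and exact local matrix factorizations gives bounded complexity.
The processing of the transcript and the computation of the output are unrestricted.

Algorithm~\ref{alg:svd} describes a deterministic and a randomized method, both with \(k\leq n^2+1\) and \(d=2\).
They are simple variants of known methods~\cite{B2022,FKNYY2020,GCI2026,LF2026,SW2002}, and we include them to show that our lower bounds are attained.

\begin{algorithm}[!tb]
\caption{Thin SVD with \(r\) synchronizations}
\label{alg:svd}
\begin{algorithmic}[1]
    \REQUIRE A matrix \(A\in\R^{m\times n}\), precisions \(\uu_1,\dotsc,\uu_r\), and, for the randomized variant, a standard Gaussian matrix \(\Theta\in\R^{n\times m}\).
    \ENSURE Factors \(\hat U\), \(\hat\Sigma\), and \(\hat V\) approximating~\eqref{prob:svd}.
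    \STATE \(T\gets I\).
    \FOR{\(t=1,\dotsc,r\)}
        \STATE Form \(X\gets AT\) locally.
        \IF{the variant is deterministic or \(t=r\)}
            \STATE Sum the upper triangle of \(X\trans X\) at precision \(\uu_t\) to obtain the symmetric matrix \(\hat M\), and set \(\tilde M\gets\hat M+4\uu_t\tr(\hat M)I\). \label{line:gram}
        \ELSE
            \STATE Sum \(\Theta X\) and \(\normF{X}^2\) at precision \(\uu_t\) to obtain \(\hat Y\) and \(\hat\nu\), and set \(\tilde M\gets\hat Y\trans\hat Y+\uu_t^2\hat\nu I\). \label{line:sketch}
        \ENDIF
        \STATE \(T\gets T\tilde M^{-1/2}\).
    \ENDFOR
    \STATE Compute the SVD \(T^{-1}=U_R\hat\Sigma\hat V\trans\), and form \(\hat U\gets ATU_R\) locally.
\end{algorithmic}
\end{algorithm}

\section{Accuracy}
\label{sec:accuracy}
We first bound the error of Algorithm~\ref{alg:svd} and then prove the two lower bounds.
The inputs used for the lower bounds have at most one nonzero row per process.
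We suppress the remaining zero rows, so that \(m=p\) in Sections~\ref{subsec:rounds} and~\ref{subsec:bits}.

\subsection{Accuracy of Algorithm~\ref{alg:svd}}

\begin{theorem} \label{thm:upper}
    There is a constant \(C=C(m,n,r)\) such that the deterministic variant of Algorithm~\ref{alg:svd} guarantees~\eqref{eq:task-orth} with \(\eta=0\) and \(\eps=C(\uu_r+\udet\kappa^2)\), and computes every singular value with relative error at most \(\eps\).
    The randomized variant does the same with \(\uran\) in place of \(\udet\) and failure probability \(1/10\).
\end{theorem}

\begin{proof}
Let \(M=X\trans X\) and \(\kappa_t=\kappa(X)\) in iteration \(t\).
In Line~\ref{line:gram}, \eqref{eq:sum} bounds both \(\norm{\hat M-M}\) and \(\abs{\tr\hat M-\tr M}\) by \(\uu_t\tr M\).
Hence
\begin{equation} \label{eq:gram-step}
    M\preceq\tilde M\preceq M+7\uu_t\tr(M)I\preceq(1+7n\uu_t\kappa_t^2)M,
\end{equation}
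and \(\kappa_{t+1}^2\leq1+7n\uu_t\kappa_t^2\).

With probability at least \(9/10\), we have \(\normF{\Theta}\leq C_0\) and \(\norm{y}\leq C_0\norm{\Theta y}\) for all \(y\) in the range of \(A\), where \(C_0=C_0(m,n)\).
In Line~\ref{line:sketch}, \(\norm{\hat Y-\Theta X}\leq C_0\uu_t\normF{X}\).
By the triangle inequality, \(y\trans\tilde My\) then lies within constant factors of \(\norm{Xy}^2+\uu_t^2\norm{X}^2\norm{y}^2\) for all \(y\in\R^n\).
Thus \(\kappa_{t+1}^2=O(1+\uu_t^2\kappa_t^2)\).

By induction, \(7n\uu_r\kappa_r^2\leq\eps\) in both variants.
Applying~\eqref{eq:gram-step} with \(t=r\) shows that the squared singular values of \(\hat U\) lie in \([(1+\eps)^{-1},1]\).
Since \(A=\hat U\hat\Sigma\hat V\trans\), the claims follow.
\end{proof}

\subsection{Lower bound for \(r\) synchronizations}
\label{subsec:rounds}

\begin{theorem} \label{thm:rounds}
    Consider an algorithm of complexity \(d\) with \(r<n/2\) synchronizations, and let \(\eps\geq\uu_r\).
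    There is a constant \(c=c(n,k,p,r,d)>0\), independent of \(\kappa\) and of the precisions, for which the following statements hold.
    \begin{enumerate}
        \item[(a)] Assume that the algorithm is deterministic and \(p\geq8rnk^2\).
        If it guarantees~\eqref{eq:task-sv}, or if it guarantees~\eqref{eq:task-orth} with \(\eta\kappa\leq1/(4\sqrt{k+1})\), then
        \[
            \eps\geq c\min\{1,\udet\kappa^2\}.
        \]
        \item[(b)] Assume that the algorithm is randomized and \(p\geq(8rk)^r(2n+k)\).
        If it guarantees~\eqref{eq:task-sv} with failure probability \(1/10\), then
        \[
            \eps\geq c\min\{1,\uran\kappa^2\}.
        \]
    \end{enumerate}
\end{theorem}

Some condition on \(p\) is necessary, since for \(p\leq k\) the whole matrix can be broadcast at once.
The proof uses two lemmas.
The first bounds the derivatives of a semialgebraic function relative to its value, uniformly in its coefficients.

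\begin{lemma} \label{lem:smooth}
    Let \(x\) be a random vector with an absolutely continuous law \(\mu\), and let \(\alpha>0\).
    There is \(K=K(\mu,d,\alpha)\) such that, for every semialgebraic function \(f\) of complexity \(d\), the following holds with probability at least \(1-\alpha\).
    The function \(f\) is smooth on the ball \(\norm{x'-x}\leq1/K\), and on this ball
    \[
        \abs{f(x')-f(x)}\leq\tfrac12\abs{f(x)},\qquad
        \norm{Df(x')}\leq K\abs{f(x)},\qquad
        \norm{D^2f(x')}\leq K\abs{f(x)}.
    \]
\end{lemma}

\begin{proof}
By cylindrical decomposition~\cite[Chapter~5]{BPR2006}, there are nonzero polynomials \(q(x)\) and \(P(x,y)=\sum_{j=0}^ep_j(x)y^j\) such that \(f\) is continuous and \(P(x,f(x))=0\) on the set \(\{q\neq0\}\).
Their degrees are bounded in terms of \(d\) and the dimension.
After removing repeated factors, we may assume that \(p_e\) and the discriminant of \(P\) with respect to \(y\) are nonzero polynomials.
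Let \(\mathcal Q\) consist of \(q\), this discriminant, and the nonzero \(p_j\).

Polynomials \(\Delta\) of bounded degree with a unit coefficient vector form a compact set, and their zero sets are \(\mu\)-null.
Therefore \(\mu\{\abs{\Delta}\leq t\}\to0\) as \(t\to0\), uniformly in \(\Delta\).
Their gradients are also uniformly bounded on bounded complex sets.
Hence there is \(\rho=\rho(\mu,d,\alpha)>0\) such that, with probability at least \(1-\alpha\), every \(\Delta\in\mathcal Q\) satisfies \(\Delta(x)\neq0\) and
\begin{equation} \label{eq:stable}
    \abs{\Delta(x')-\Delta(x)}\leq\tfrac12\abs{\Delta(x)}
    \quad\text{for all complex }x'\text{ with }\norm{x'-x}\leq\rho.
\end{equation}
On this complex ball, the roots of \(P\) are \(e\) holomorphic functions that never coincide.
By continuity, \(f\) agrees with one of them, say \(y\), on the real ball.

Wherever \(y\neq0\), the two largest of the numbers \(\abs{p_jy^j}\) differ by a factor of at most \(e\), because \(\sum_jp_jy^j=0\).
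By~\eqref{eq:stable}, \(\abs{y}\) is then within a factor \(3e\) of one of the positive numbers \(\abs{p_i(x)/p_j(x)}^{1/(j-i)}\), where \(i<j\) and \(p_i,p_j\in\mathcal Q\).
There are at most \(e^2\) such numbers, and the ball is connected.
Thus either \(y\equiv0\), or \(\abs{y}\leq(3e)^{2e^2}\abs{f(x)}\) on the whole ball.
Cauchy's estimates give the derivative bounds on the ball of radius \(\rho/2\), and the first inequality follows on a smaller ball.
\end{proof}

The second lemma shows that a whole synchronization is smooth after a random update of rank two.

\begin{lemma} \label{lem:round}
    For every \(\alpha>0\) there is \(K=K(n,k,p,d,\alpha)\geq\sqrt n\) with the following property.
    Fix the summands and keys of one synchronization, a matrix \(A'\in\R^{p\times n}\), a number \(\lambda>0\), and a subspace \(S\subseteq\R^p\) with orthogonal projector \(\Pi\).
    Let \(X=\Pi G_1G_2\trans\), where \(G_1\in\R^{p\times2}\) and \(G_2\in\R^{n\times2}\) are independent standard Gaussian matrices.
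    Write \(s_\ell(Y)\) for the \(\ell\)-th exact sum on the input \(A'+\lambda(X+Y)\), and \(\nu_\ell(Y)\) for the sum of the absolute values of its summands.

    With probability at least \(1-\alpha\), we have \(\normF{X}\leq K\), and on the set of all \(Y\) with columns in \(S\) and \(\normF{Y}\leq1/K\),
    \begin{enumerate}
        \item[(i)] \(s_\ell\) is smooth, and \(\norm{Ds_\ell}\) and \(\norm{D^2s_\ell}\) are at most \(K\nu_\ell(0)\);
        \item[(ii)] \(\nu_\ell(Y)\geq\nu_\ell(0)/2\);
        \item[(iii)] an index that maximizes a key at \(Y=0\) maximizes it at \(Y\).
    \end{enumerate}
\end{lemma}

\begin{proof}
Fix two processes \(i\) and \(j\), and choose an orthonormal \(\Xi\in\R^{p\times2}\) whose range contains \(\Pi e_i\) and \(\Pi e_j\).
Rows \(i\) and \(j\) of \(A'+\lambda\Pi Z\) are affine functions of \(Z\trans\Xi\in\R^{n\times2}\).
Hence \(f_{i\ell}\) and \(g_{i\ell}-g_{j\ell}\) are semialgebraic functions of \(Z\trans\Xi\).
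By quantifier elimination, their complexity is bounded in terms of \(d\) and \(n\).

For \(Z=G_1G_2\trans\), the matrix \(Z\trans\Xi\) is the product of \(G_2\) and an independent \(2\times2\) standard Gaussian matrix.
Its law is absolutely continuous and depends only on \(n\).
Replacing \(Z\) by \(Z+Y\) moves \(Z\trans\Xi\) by at most \(\normF{Y}\).
We apply Lemma~\ref{lem:smooth} to each of these functions and take a union bound.
Summation over \(i\) gives (i) and (ii).
Each difference \(g_{i\ell}-g_{j\ell}\) keeps its sign or remains zero, which gives (iii).
Finally, \(\normF{X}\leq\normF{G_1}\normF{G_2}\leq K\) with high probability if \(K\) is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Take \(K\) from Lemma~\ref{lem:round} with \(\alpha=1/(8r)\).
For \(t<r\), set \(\beta_t=\sqrt{\uu_t}\) in case (a) and \(\beta_t=\uu_t\) in case (b).
Set \(\beta_r=1\) and \(b=\beta_1\dotsm\beta_{r-1}\).
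In both cases we must show that \(\eps\geq c\min\{1,\uu_rb^2\kappa^2\}\).
Define
\[
    \lambda_1=1,\qquad
    \lambda_{t+1}=\frac{\beta_t\lambda_t}{4K^2},\qquad
    \lambda=\frac{4K}{\kappa}.
\]
If \(\lambda>\lambda_{r+1}\), then \(b\kappa<4K(4K^2)^r\), and the claim follows from \(\eps\geq\uu_r\).
We therefore assume that \(\lambda\leq\lambda_{r+1}\).

\paragraph{Construction of a low-rank matrix}
Start with \(A^{(0)}=0\) and \(S_1=\R^p\).
At step \(t\), the results chosen so far, and the seed in case (b), determine the summands and keys of synchronization \(t\).
Apply Lemma~\ref{lem:round} to them with \(A^{(t-1)}\), \(\lambda_t\), and \(S_t\).
Call the random matrix \(X_t\), and put
\[
    A^{(t)}=A^{(t-1)}+\lambda_tX_t.
\]
As the results of the pivot searches, choose winners for the input \(A^{(t)}\), with their rows.
If \(t<r\), choose the exact sums for \(A^{(t)}\) as the remaining results.
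Then define \(S_{t+1}\subseteq S_t\) as follows.

In case (a), we fix an outcome \(X_t\) for which the conclusions of Lemma~\ref{lem:round} hold.
Let \(S_{t+1}\) consist of all \(w\in S_t\) that vanish at the winners and satisfy
\begin{equation} \label{eq:kernel}
    Ds_\ell(0)[we_j\trans]=0\qquad\text{for all }\ell\text{ and all }j\leq n.
\end{equation}
These are at most \(k(n+1)\) linear conditions.

In case (b), \(X_t\) remains random, and \(S_t\) is the space of vectors supported on a set \(I_t\), with \(I_1=\{1,\dotsc,p\}\).
Let \(I_{t+1}\) be a uniformly random subset of \(I_t\) of size \((8rk)^{r-t}(2n+k)\).
It contains a winner with probability at most \(1/(8r)\).
Call the construction \emph{good} if, at every step, the conclusions of Lemma~\ref{lem:round} hold and \(I_{t+1}\) contains no winner.
This has probability at least \(3/4\).
The matrices \(X_t\) and the sets \(I_t\) are independent of the seed.
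In case (a) we regard the construction as always good.

\paragraph{A family of inputs}
The rank of \(A^{(r)}\) is at most \(2r<n\), so there is a unit vector \(v\) with \(A^{(r)}v=0\).
Choose an orthonormal \(W\in\R^{p\times n}\) whose columns lie in \(S_{r+1}\) and are orthogonal to the range of \(A^{(r)}\).
Let \(S^*\) consist of the vectors in \(S_{r+1}\) orthogonal to the ranges of \(A^{(r)}\) and \(W\).
The assumptions on \(p\) ensure that \(W\) exists and that \(\dim S^*\geq k+1\).
In case (b), these choices are made without reference to the seed.
For \(z\in S^*\) with \(\norm{z}\leq1\), define
\[
    A(z)=A^{(r)}+\lambda\bigl(W(I-vv\trans)+zv\trans\bigr).
\]
Then
\[
    A(z)\trans A(z)=(A^{(r)})\trans A^{(r)}+\lambda^2(I-vv\trans)+\lambda^2\norm{z}^2vv\trans,
\]
and so
\begin{equation} \label{eq:sigma}
    A(z)v=\lambda z,\qquad\sigma_n(A(z))=\lambda\norm{z}.
\end{equation}
For a good construction, \(\norm{A(z)}\leq K(\lambda_1+\dotsb+\lambda_{r+1})\leq2K\).
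Hence \(\kappa(A(z))\leq\kappa\) on the shell \(\mathcal Z=\{z\in S^*:1/2\leq\norm{z}\leq1\}\).

\paragraph{The first \(r-1\) synchronizations}
Fix a good construction.
For each \(t\leq r\) we have \(A(z)=A^{(t)}+\lambda_tY\), where the columns of \(Y\) lie in \(S_{t+1}\) and
\[
    \normF{Y}\leq\frac{2K\lambda_{t+1}}{\lambda_t}=\frac{\beta_t}{2K}.
\]
The chosen winners remain winners by (iii), and their rows are unchanged.
Now let \(t<r\).
In case (a), the linear term of \(s_\ell\) vanishes by~\eqref{eq:kernel}, so \(\abs{s_\ell(Y)-s_\ell(0)}\leq K\nu_\ell(0)\normF{Y}^2/2\).
In case (b), \(\abs{s_\ell(Y)-s_\ell(0)}\leq K\nu_\ell(0)\normF{Y}\).
In both cases,
\[
    \abs{s_\ell(Y)-s_\ell(0)}\leq\uu_t\nu_\ell(0)/2\leq\uu_t\nu_\ell(Y).
\]
Thus all results chosen so far are admissible for every \(A(z)\).

\paragraph{The last synchronization}
Let \(\Psi_\ell(z)\) be the \(\ell\)-th exact sum of synchronization \(r\) on the input \(A(z)\).
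Write \(\nu_\ell=\nu_\ell(0)\) for this synchronization and \(\delta=\lambda/\lambda_r\).
Sums with \(\nu_\ell=0\) vanish identically and can be ignored.
By (i), \(\norm{D^2\Psi_\ell}\leq K\nu_\ell\delta^2\) on the unit ball of \(S^*\).
The subspace
\[
    S^{**}=\{w\in S^*:D\Psi_\ell(0)w=0\text{ for all }\ell\}
\]
has codimension at most \(k\) in \(S^*\).
For \(z\) and \(z'\) in the unit ball of \(S^*\), integration along the segment between them gives
\begin{equation} \label{eq:lipschitz}
    \abs{\Psi_\ell(z)-\Psi_\ell(z')}\leq K\nu_\ell\delta^2\norm{z-z'}
    \qquad\text{if }z-z'\in S^{**}.
\end{equation}
Put \(\tau=\min\{1,\uu_r/(2K\delta^2)\}\).
By (ii),
\begin{equation} \label{eq:admissible}
    \text{any }\hat s_\ell\text{ with }\abs{\hat s_\ell-\Psi_\ell(z)}\leq K\nu_\ell\delta^2\tau
    \text{ is admissible for }A(z).
\end{equation}
Since \(\delta=4K(4K^2)^{r-1}/(b\kappa)\), it remains to show that \(\eps\) is at least a constant multiple of \(\tau\).

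\paragraph{Proof of the bounds for the smallest singular value}
In case (b), draw \(z\) uniformly from \(\mathcal Z\).
The input \(A(z)\) is independent of the seed.
Hence the probability that the construction is good and the algorithm fails is at most \(1/10\).
We can therefore fix a seed and a good construction for which the algorithm fails on at most a fraction \(2/15\) of \(\mathcal Z\).
In case (a), it fails nowhere on \(\mathcal Z\).

Choose a unit vector \(w\in S^{**}\).
For a sufficiently small \(\gamma=\gamma(p)>0\), the set
\[
    \mathcal Z'=\{z\in\mathcal Z:\norm{z}\leq1-\gamma,\ w\trans z\geq\gamma\}
\]
fills at least \(2/5\) of \(\mathcal Z\).
Its translate by \(\gamma\tau w\) also lies in \(\mathcal Z\).
As \(2/5>4/15\), there is \(z\in\mathcal Z'\) such that the algorithm succeeds for both \(z\) and \(z'=z+\gamma\tau w\).
By~\eqref{eq:lipschitz} and~\eqref{eq:admissible}, one transcript is admissible for both inputs.
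The same \(\hat\sigma\) thus approximates both \(\lambda\norm{z}\) and \(\lambda\norm{z'}\), and
\[
    2\eps\geq\norm{z'}-\norm{z}\geq\tfrac12\bigl(\norm{z'}^2-\norm{z}^2\bigr)\geq\gamma^2\tau.
\]

\paragraph{Proof of the bound for the loss of orthogonality}
Consider case (a) with~\eqref{eq:task-orth}, and assume without loss of generality that \(\eps\leq1/2\).
Two nearby inputs no longer suffice, because their difference may be smaller than the permitted backward error.
We instead find a long path of inputs with a common transcript.

The codimension of \(S^{**}\) in \(\R^p\) is at most \(rk(n+1)+2r+n+k<4rnk\).
Any \(4rnk\) coordinates therefore support a nonzero vector of \(S^{**}\).
Since \(p\geq8rnk^2\), there are unit vectors \(w_0,\dotsc,w_k\in S^{**}\) with disjoint supports.
Define
\[
    z(\zeta)=\frac1{\sqrt{k+1}}\sum_{j=0}^k\zeta_jw_j\in\mathcal Z,\qquad
    \zeta\in[1/2,1]^{k+1}.
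\]
Restrict \(\zeta\) to the grid of spacing \(h=1/(2M)\), where \(M=\lceil(k+1)/\tau\rceil\).
Call two grid points neighbors if they differ by at most \(h\) in each coordinate.
By~\eqref{eq:lipschitz}, the functions \(\Phi_\ell(\zeta)=\Psi_\ell(z(\zeta))/(K\nu_\ell\delta^2h)\) change by at most \(1\) between neighbors.

Give each grid point a color \(j\in\{0,\dotsc,k\}\) that is congruent modulo \(k+1\) to none of the at most \(k\) integers \(\lfloor\Phi_\ell(\zeta)\rfloor\).
The Hex theorem~\cite{G1979} states that, for every coloring of a \((k+1)\)-dimensional grid with the colors \(0,\dotsc,k\), there is a \(j\) such that a path of neighbors of color \(j\) joins the two faces perpendicular to the \(j\)-th axis.
Along this path, \(\lfloor\Phi_\ell\rfloor\) moves in steps of at most \(1\) and avoids a residue class.
Hence \(\Phi_\ell\) varies by less than \(k\).
Since \((k+1)h\leq\tau\), \eqref{eq:admissible} shows that the exact sums at the first point of the path are admissible at all points of the path and at all their neighbors.

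Fix this transcript, and with it \(\hat R\).
Put \(x(\zeta)=\hat U\hat Rv/\lambda\) and \(\omega=\norm{\hat Rv}^2/\lambda^2\).
On the path and at its neighbors, \eqref{eq:task-orth} and~\eqref{eq:sigma} give
\begin{equation} \label{eq:x}
    \norm{x(\zeta)-z(\zeta)}\leq\frac{\eta\kappa}2\leq\frac1{8\sqrt{k+1}},\qquad
    \bigl\lvert\norm{x(\zeta)}^2-\omega\bigr\rvert\leq\eps\omega.
\end{equation}
In particular, \(\norm{x(\zeta)}\leq2\) and \(\omega\leq8\).

The part of \(x(\zeta)\) held by the processes in the support of \(w_j\) depends only on \(\zeta_j\), and the remaining part does not depend on \(\zeta_j\).
Let \(\psi(\zeta_j)\) be the squared norm of the first part.
The path visits every grid value of \(\zeta_j\).
Comparing a point of the path with its neighbor in direction \(j\), we obtain \(\psi(\zeta_j+h)-\psi(\zeta_j)\leq16\eps\) for every grid value \(\zeta_j<1\).
Summing these inequalities, and using the first bound in~\eqref{eq:x} at the two ends of the path, gives
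\[
    16M\eps\geq\psi(1)-\psi(1/2)\geq\frac{(7/8)^2-(5/8)^2}{k+1}=\frac3{8(k+1)}.
\]
Since \(M\leq2(k+1)/\tau\), the proof is complete.
\end{proof}

\begin{remark}
    If \(B\) is \(A\) with normalized columns, then \(\kappa(B)\leq\sqrt n\,\kappa(A)\) by van der Sluis's theorem~\cite[Theorem~7.5]{H2002}.
    Our lower bounds therefore also apply to guarantees stated in terms of \(\kappa(B)\), with \(\kappa\) replaced by \(\kappa/\sqrt n\).
\end{remark}

\subsection{Lower bound for arbitrary encodings}
\label{subsec:bits}
We now take \(r=1\) and allow the summands and keys to be arbitrary functions.
In addition, each process may contribute an element of a finite abelian group \(\Gamma\), and all processes receive the exact sum of these elements.
This covers integer, fixed-point, and modular accumulation.
If there are \(k'\leq k\) floating-point sums, with precision \(\uu_1\), we define the \emph{volume} of the algorithm as
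\[
    \mathcal V=\log_2\abs{\Gamma}+k'\log_2(1/\uu_1).
\]
Exponents are unbounded and are not counted, and neither are pivot searches.
We write \(H(t)=-t\log_2t-(1-t)\log_2(1-t)\).

\begin{theorem} \label{thm:bits}
    There is an absolute constant \(C\) with the following property.
    Let \(n\geq3\), \(\kappa\geq2\), \(0<\theta\leq1/400\), and \(0<\eps\leq\theta/n\).
    Put \(L=\log_2(\kappa^2/\eps)\), and assume that \(p\geq(nkL/\theta)^C\).
    If an algorithm with one synchronization guarantees~\eqref{eq:task-sv} with failure probability \(\theta\), then
    \begin{equation} \label{eq:bits}
        \mathcal V\geq\bigl(1-H(200\theta)\bigr)\,\frac{n(n+1)}2
        \Bigl(\log_2\frac{\kappa^2}{\eps}-C\log_2\frac{nkL}{\theta}\Bigr).
    \end{equation}
\end{theorem}

By~\eqref{eq:gram-step}, the Gram matrix achieves~\eqref{eq:task-sv} with volume \(N(L+\log_2(7n))\).
Thus~\eqref{eq:bits} is sharp, including its leading constant, when \(\theta\to0\) and \(\log(nk/\theta)=o(L)\).

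The proof stores about \(NL\) bits in rows of geometrically decreasing length, and reads them back by running the algorithm on test inputs.
A floating-point sum could evade this argument by becoming more accurate when the long rows are removed.
We prevent this with padding rows, which keep every sum inaccurate while lying in a plane orthogonal to the direction being tested.
The next lemma provides these rows.

\begin{lemma} \label{lem:circle}
    Let \(n\geq3\) and \(0<\alpha<1\).
    Let \(y\in\R^n\) be a unit vector at an angle \(\vartheta\leq\alpha^7/4\) from a two-dimensional subspace \(\mathcal H\).
    Let \(Q\) be a Haar orthogonal matrix, let \(z\) be uniform on the unit circle of \(\mathcal H\), and let \(i_0\) and \(i\) be identically distributed labels, all four independent.
    For every real function \(F\), with probability at least \(1-5\alpha\) over \((Q,i_0)\),
    \[
        \Pr\nolimits_{z,i}\bigl[F(Qz,i)\geq F(Qy,i_0)\bigr]\geq\alpha.
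    \]
\end{lemma}

\begin{proof}
By conditioning on the image under \(Q\) of a three-dimensional space containing \(y\) and \(\mathcal H\), we may assume that \(n=3\).
Add an independent uniform number to each label to break ties, and replace \(F\) by its quantile \(\tilde F\).
Then \(\tilde F\) is uniform on \([0,1]\) for a uniform point of the sphere and a random label, and a strictly larger value of \(\tilde F\) implies a value of \(F\) that is at least as large.

Choose a plane \(\mathcal H'\) containing \(y\) whose normal makes the angle \(\vartheta\) with that of \(\mathcal H\), and let \(z'\) be uniform on its unit circle.
Put \(t_0=\tilde F(Qy,i_0)\) and \(M=\lceil\alpha^{-4}\rceil\), and let \(t_1\) be \(t_0\) rounded up to a multiple of \(1/M\).

First, given the circle \(Q\mathcal H'\), the pairs \((Qy,i_0)\) and \((Qz',i)\) are independent and identically distributed.
Hence, except with probability \(3\alpha\),
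\begin{equation} \label{eq:circle1}
    \Pr\nolimits_{z',i}\bigl[\tilde F(Qz',i)\geq t_0\bigr]\geq3\alpha.
\end{equation}

Second, given \((Qy,i_0)\), the point \(Qz'\) has density \(2/(\pi\sin\varphi)\) with respect to the uniform law, where \(\varphi\) is its angle from \(Qy\).
The event \(t_0\leq\tilde F\leq t_1\) has measure at most \(1/M\) under the uniform law.
Its probability under this density is at most that of the two polar caps of total measure \(1/M\).
That probability is \(2\varphi_0/\pi\), where \(1-\cos\varphi_0=1/M\), and it is at most \(M^{-1/2}\leq\alpha^2\).
By Markov's inequality, except with probability \(\alpha\),
\begin{equation} \label{eq:circle2}
    \Pr\nolimits_{z',i}\bigl[t_0\leq\tilde F(Qz',i)\leq t_1\bigr]\leq\alpha.
\end{equation}

Third, fix \(t\), and expand \(\chi(x)=\Pr_i[\tilde F(x,i)>t]\) into spherical harmonics \(\chi_j\) of degree \(j\), so that \(\sum_j\norm{\chi_j}_{L^2}^2\leq1\).
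By the Funk--Hecke formula~\cite{G1996}, averaging over circles of angular radius \(\varphi\) multiplies \(\chi_j\) by \(P_j(\cos\varphi)\), where \(P_j\) is the Legendre polynomial.
The averages of \(\chi\) over the circles \(Q\mathcal H\) and \(Q\mathcal H'\) thus have mean square difference
\[
    2\sum_{j\geq1}P_j(0)^2\bigl(1-P_j(\cos\vartheta)\bigr)\norm{\chi_j}_{L^2}^2\leq2\vartheta.
\]
Here we used \(P_j(0)^2\leq1/j\), and \(1-P_j(\cos\vartheta)\leq j\vartheta\) by Bernstein's inequality.
Except with probability \(2M\vartheta/\alpha^2\leq\alpha\), the two averages therefore differ by at most \(\alpha\) for all \(t\in\{1/M,2/M,\dotsc,1\}\), and in particular for \(t=t_1\).
Together with~\eqref{eq:circle1} and~\eqref{eq:circle2}, this gives \(\Pr_{z,i}[\tilde F(Qz,i)>t_1]\geq\alpha\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Define
\begin{gather*}
    \xi=\frac\theta n,\qquad
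    \alpha=\frac{\theta}{24N^2Lk},\qquad
    \rho=\frac{\alpha^7}{8\sqrt n},\qquad
    T=\Bigl\lceil\frac{8NL}{\alpha^2}\Bigr\rceil,\\
    \Lambda=\frac{8N}\xi+4N+4NLT,\qquad
    \phi=\frac{2\Lambda}{\kappa^2},\qquad
    J=\Bigl\lfloor L-\log_2\frac{2\Lambda}{\xi\rho^2}\Bigr\rfloor.
\end{gather*}
Then \(L-C\log_2(nkL/\theta)\leq J\leq L\) for a suitable \(C\), and
\begin{equation} \label{eq:floor}
    \eps\phi/\rho^2\leq\xi2^{-J}.
\end{equation}
We may assume that \(J\geq1\), and we will show that \(\mathcal V\geq(1-H(200\theta))NJ\).

\paragraph{Data directions and test directions}
Let \(\iota\) range over the \(N\) unordered pairs \(ab\) with \(1\leq a,b\leq n\).
With \(E=\rho I+(1-\rho)\mathbf 1\mathbf 1\trans/n\), put
\[
    y_{ab}=E(e_a+e_b),\qquad
    v_{aa}=E^{-1}e_a,\qquad
    v_{ab}=E^{-1}(e_a-e_b)\quad(a<b).
\]
Then \(\norm{y_\iota}\leq2\) and \(\norm{v_\iota}\leq2/\rho\), and every \(y_\iota\) makes an angle of at most \(\rho\sqrt n\) with \(\mathbf 1\).
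Since \(n\geq3\), the vector \(v_{ab}\) is orthogonal to \(y_{a'a'}\) for some \(a'\notin\{a,b\}\).
Hence there is a plane \(\mathcal H_\iota\) orthogonal to \(v_\iota\) whose angle with every \(y_{\iota'}\) is at most \(2\rho\sqrt n=\alpha^7/4\).

For weights \(w_\iota\in[0,1]\), let \(G=\sum_\iota w_\iota y_\iota y_\iota\trans\) and \(q_\iota=v_\iota\trans Gv_\iota\).
Direct computation gives \(\norm{G}\leq4N\), \(q_\iota\leq4n\max_{\iota'}w_{\iota'}\), and
\begin{equation} \label{eq:invert}
    w_{ab}=\frac{q_{aa}+q_{bb}-q_{ab}}2\quad(a\neq b),\qquad
    w_{aa}=\frac14\Bigl(q_{aa}-\sum_{b\neq a}w_{ab}\Bigr).
\end{equation}

\paragraph{Test inputs}
Let \(x=(x_{\iota j})\), \(1\leq j\leq J\), consist of \(NJ\) independent fair bits, and let \(Q\) be a Haar orthogonal matrix.
We use three kinds of rows.
\begin{enumerate}
    \item The \emph{data row} \((\iota,j)\) is \(x_{\iota j}2^{-j/2}Qy_\iota\).
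    \item For each test direction \(\iota'\) and each data row \((\iota,j)\), there are \(T\) \emph{padding rows}.
    According to a fair coin, each is either zero or \(2^{-j/2}\norm{y_\iota}Qz\), with its own uniform unit vector \(z\in\mathcal H_{\iota'}\).
    \item For each \(\iota'\), there is a \emph{test block} of \(n\) rows with Gram matrix \(\phi I+(8N/\xi)Q\Pi_{\iota'}Q\trans\), where \(\Pi_{\iota'}\) projects onto \(v_{\iota'}^\perp\).
\end{enumerate}
The test block occupies the first \(n\) processes.
Each data or padding row is assigned to an independent uniform choice among the other processes.
Their number is polynomial in \(nkL/\theta\), so for large \(C\) the assigned processes are distinct except with probability \(\theta/2\).

The test input \(A^{\iota',j}\) consists of the test block and the padding rows for \(\iota'\), together with the data rows \((\iota,j')\) with \(j'\geq j\).
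All other rows are zero.
It is independent of the seed, and \(\kappa(A^{\iota',j})^2\leq1+\Lambda/\phi\leq\kappa^2\).
Its data rows have the Gram matrix \(QGQ\trans\) with weights
\begin{equation} \label{eq:weights}
    w_\iota=\sum_{j'=j}^Jx_{\iota j'}2^{-j'}<2^{1-j}.
\end{equation}

Let \(\bar v=v_{\iota'}/\norm{v_{\iota'}}\).
For a unit vector \(t\bar v+z\) with \(z\perp\bar v\), we have
\[
    (t\bar v+z)\trans G(t\bar v+z)\geq(1-\xi)t^2\,\bar v\trans G\bar v-(4N/\xi)\norm{z}^2.
\]
Adding the contribution of the test block gives the lower bound in
\[
    \phi+(1-\xi)\bar v\trans G\bar v\leq\sigma_n^2(A^{\iota',j})\leq\phi+\bar v\trans G\bar v.
\]
The upper bound holds because the padding rows are orthogonal to \(Q\bar v\).
If \(\hat\sigma\) satisfies~\eqref{eq:task-sv}, then \(\abs{\hat\sigma^2-\sigma_n^2}\leq3\eps\sigma_n^2\).
By \(\eps\leq\xi\) and~\eqref{eq:floor}, the estimate \(\hat q_{\iota'}=\norm{v_{\iota'}}^2(\hat\sigma^2-\phi)\) then satisfies
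\begin{equation} \label{eq:q-error}
    \abs{\hat q_{\iota'}-q_{\iota'}}\leq4\xi q_{\iota'}+12\eps\phi/\rho^2
    \leq(32n+12)\xi2^{-j}\leq36\theta2^{-j}.
\end{equation}

\paragraph{The padding dominates the data}
Fix a test direction, a data row \((\iota,j)\), and a sum \(\ell\).
Apply Lemma~\ref{lem:circle} to the direction of \(y_\iota\), with the processes as labels and
\[
    F(z,i)=\max\bigl\{\abs{f_{i\ell}(2^{-j/2}\norm{y_\iota}z)},\,\abs{f_{i\ell}(0)}\bigr\}.
\]
Say that a padding row \emph{dominates} if its summand is at least as large in modulus as both possible summands of the data row.
Except with probability \(5\alpha\), each of the \(T\) associated padding rows dominates independently with conditional probability at least \(\alpha/2\).
The expected number of dominating rows is then at least \(4NL/\alpha\).
By Chebyshev's inequality, there are at least \(2NL\) of them, except with probability \(\alpha\).
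The same argument applies to each key, with \(g_{i\ell}\) in place of \(\abs{f_{i\ell}}\).

There are at most \(2N^2Lk\) such cases.
Let \(\mathcal R\) denote all random choices except \(x\), including the seed.
Call \(\mathcal R\) \emph{good} if the assigned processes are distinct and at least \(2NL\) rows dominate in every case.
Then \(\mathcal R\) is good except with probability \(\theta/2+12N^2Lk\alpha=\theta\).

\paragraph{Encoding}
Fix a good \(\mathcal R\).
Let \(m_\ell\) be the largest modulus of a summand that a data row can contribute to sum \(\ell\).
As \(x\) varies, the total contribution of all \(NJ\) data rows to this sum lies in a known interval of length at most \(2NJm_\ell\).
Divide this interval into \(\lfloor1/\uu_1\rfloor\) equal cells.
The codeword \(\mathcal C\) records, for each sum, the cell containing this contribution, together with the total contribution of the data rows in \(\Gamma\).
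It takes at most \(2^{\mathcal V}\) values.
For other \(\mathcal R\), let \(\mathcal C\) be constant.

Suppose that a decoder knows a good \(\mathcal R\), the codeword, and all bits \(x_{\iota j'}\) with \(j'<j\).
It can then produce an admissible transcript for each \(A^{\iota',j}\).
For a floating-point sum, it starts from the midpoint of the cell, replaces the summands of the known data rows by those of zero rows, and adds the summands of all other processes.
The error is at most \(2NJm_\ell\uu_1\), which satisfies~\eqref{eq:sum} because of the dominating padding rows.
The sum in \(\Gamma\) is obtained exactly in the same way.
Finally, every pivot search has a winner outside the data processes, and the decoder knows all rows held there.

\paragraph{Decoding}
The decoder applies the algorithm's output function to these \(N\) transcripts, and inserts the resulting \(\hat q_{\iota'}\) into~\eqref{eq:invert} to estimate the weights~\eqref{eq:weights}.
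It declares \(x_{\iota j}=1\) if the estimate of \(w_\iota\) exceeds \(2^{-j}-2^{-J-1}\).
This rule is correct for exact weights.
The weight is uniform on the multiples of \(2^{-J}\) in \([0,2^{1-j})\), and the threshold lies halfway between two of them.
Hence, for any \(t>0\), the weight is within \(t2^{-j}\) of the threshold with probability at most \(2t\).

For \(a\neq b\), the estimate of \(w_{ab}\) uses three tests, each of which fails with probability at most \(\theta\).
If none fails, its error is at most \(54\theta2^{-j}\) by~\eqref{eq:q-error}.
Including the event that \(\mathcal R\) is not good, the bit is decoded wrongly with probability at most \((1+3+108)\theta=112\theta\).
The estimate of \(w_{aa}\) uses \(2n-1\) tests and has error at most \(14n\theta2^{-j}\), so the corresponding probability is at most \(30n\theta\).
Only a fraction \(2/(n+1)\) of the bits are of the second kind.
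The average of the error probabilities \(p_{\iota j}\) is therefore less than \(200\theta\leq1/2\).

By the chain rule for entropy, Fano's inequality, and the concavity of \(H\), the mutual information between \(x\) and \(\mathcal C\) satisfies
\[
    \mathcal V\geq I(x;\mathcal C\mid\mathcal R)
    \geq NJ-\sum_{\iota,j}H(p_{\iota j})
    \geq\bigl(1-H(200\theta)\bigr)NJ. \qedhere
\]
\end{proof}

\begin{remark} \label{remark:float}
    If \(\eps\geq\sqrt n\,\uu\kappa\), then Theorem~\ref{thm:bits} also applies, with \(\kappa/2\) and \(2\eps\) in place of \(\kappa\) and \(\eps\), to algorithms that accept only floating-point inputs of precision \(\uu\) with unbounded exponents.
    Indeed, each process may first round its block.
    For \(\kappa(A)\leq\kappa/2\), this changes every singular value by a relative amount of at most \(\eps/2\).
\end{remark}

\section{Consequences for existing algorithms}
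\label{sec:consequences}
In this section, \(n\), \(k\), and \(d\) are fixed, the precisions tend to zero, and \(n\) and \(p\) satisfy the assumptions of the theorem being applied.

\subsection{One synchronization}
For \(r=1\), we have \(\udet=\uran=\uu_1\).
Theorem~\ref{thm:rounds} shows that the term \(O(\uu_h)\kappa^2(B)\) in~\cite{CMS2026} cannot be improved by any algorithm of bounded complexity.
Longer messages, local factorizations, exact pivot rows, and random sketches can change only its constant.

Theorem~\ref{thm:bits} accounts for the remaining option, which is to spread the digits over more words.
A backward stable method at working precision has the error \(\eps=\Theta(\uu\kappa)\).
For \(\kappa=\uu^{-a}\) with \(0<a<1\), take \(\theta=L^{-2}\) in~\eqref{eq:bits}.
Any deterministic algorithm with this accuracy and one synchronization then has volume
\[
    \mathcal V\geq\bigl(1+a-o(1)\bigr)N\log_2(1/\uu),
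\]
and by Remark~\ref{remark:float} this holds even for floating-point inputs.
A TSQR message, by comparison, consists of \(N\) numbers in working precision.
As \(a\to1\), summation needs twice as many bits, which is the doubling of precision used in~\cite{CMS2026,YTD2015}.

\subsection{Several synchronizations}
Suppose that every sum uses the working precision, that \(\kappa=\uu^{-a}\) with \(a>0\), and that~\eqref{eq:task-sv} is required with \(\eps=O(\uu)\).
By Theorems~\ref{thm:upper} and~\ref{thm:rounds}, the least number of synchronizations for algorithms of bounded complexity is
\[
    1+\lceil2a\rceil\quad\text{(deterministic)},\qquad
    1+\lceil a\rceil\quad\text{(randomized)}.
\]
For \(a<1\), the deterministic count also applies to factorizations whose backward error and loss of orthogonality are both \(O(\uu)\).
For example, no deterministic algorithm in this class with two synchronizations has a larger range, in order of magnitude, than the range \(\kappa=O(\uu^{-1/2})\) of CholeskyQR2~\cite{YNYF2015}.

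Finally, consider a preconditioner of bounded complexity that uses one synchronization at precision \(\uu_1\) and returns \(T\) with \(\kappa(AT)\leq\kappa'\).
Following it by Line~\ref{line:gram} at precision \(\uu_2\) gives the error \(7n\uu_2\kappa'^2\).
Applying Theorem~\ref{thm:rounds} with \(r=2\) and \(\uu_2\to0\), we find, for some constant \(c'>0\),
\[
    \kappa'\geq c'\sqrt{\uu_1}\,\kappa\quad\text{(deterministic)},\qquad
    \kappa'\geq c'\uu_1\kappa\quad\text{(randomized)}.
\]
The two reduction factors reported in~\cite{LF2026} are thus optimal for a single synchronization, and the square root affects every such deterministic method, whether or not it forms a Gram matrix.
Likewise, the condition \(\uu_1\kappa=O(1)\) on the precision of the sketch in~\cite{GCI2026} is necessary for \(\kappa'=O(1)\).

\section{Conclusions}
\label{sec:conclusions}
We have determined, up to constants, how precision, synchronization, and conditioning limit the accuracy of thin SVD algorithms based on global sums.
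The result holds in the standard rounding model, for errors of at least \(\uu_r\), messages of bounded complexity, fewer than \(n/2\) synchronizations, and sufficiently many processes.
For one synchronization, small error, and small failure probability, the higher precision Gram matrix also has asymptotically minimal volume among all encodings.

Two questions remain open.
One is the minimal total volume of several synchronizations when arbitrary encodings are allowed.
The other is whether an exactly associative and commutative reduction, other than a sum or a pivot search, can match the message size of TSQR.

\begin{thebibliography}{99}
\small

\bibitem{B2022}
O.~Balabanov.
Randomized Cholesky QR factorizations.
arXiv:2210.09953, 2022.

\bibitem{BPR2006}
S.~Basu, R.~Pollack, and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}.
Springer, 2nd edition, 2006.

\bibitem{CMS2026}
E.~Carson, Y.~Ma, and M.~Shao.
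Mixed precision thin SVD algorithms based on the Gram matrix.
arXiv:2603.11953, 2026.

\bibitem{CW2009}
K.~L. Clarkson and D.~P. Woodruff.
Numerical linear algebra in the streaming model.
In \emph{Proc. STOC}, 2009.

\bibitem{DDHK2008}
J.~Demmel, I.~Dumitriu, O.~Holtz, and P.~Koev.
Accurate and efficient expression evaluation and linear algebra.
\emph{Acta Numer.}, 17:87--145, 2008.

\bibitem{DGHL2012}
J.~Demmel, L.~Grigori, M.~Hoemmen, and J.~Langou.
Communication-optimal parallel and sequential QR and LU factorizations.
\emph{SIAM J. Sci. Comput.}, 34(1):A206--A239, 2012.

\bibitem{DN2015}
J.~Demmel and H.~D. Nguyen.
Parallel reproducible summation.
\emph{IEEE Trans. Comput.}, 64(7):2060--2070, 2015.

\bibitem{DIPW2010}
K.~Do~Ba, P.~Indyk, E.~Price, and D.~P. Woodruff.
Lower bounds for sparse recovery.
In \emph{Proc. SODA}, 2010.

\bibitem{FKNYY2020}
T.~Fukaya, R.~Kannan, Y.~Nakatsukasa, Y.~Yamamoto, and Y.~Yanagisawa.
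Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices.
\emph{SIAM J. Sci. Comput.}, 42(1):A477--A503, 2020.

\bibitem{G1979}
D.~Gale.
The game of Hex and the Brouwer fixed-point theorem.
\emph{Amer. Math. Monthly}, 86(10):818--827, 1979.

\bibitem{GCI2026}
J.~E. Garrison, C.~Chen, and I.~C.~F. Ipsen.
Numerically stable Cholesky-QR on GPU via mixed-precision randomized preconditioning.
arXiv:2606.18411, 2026.

\bibitem{GLPSWY2024}
M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~Woodruff, and G.~Ye.
Improving the bit complexity of communication for distributed convex optimization.
arXiv:2403.19146, 2024.

\bibitem{G1996}
H.~Groemer.
\emph{Geometric Applications of Fourier Series and Spherical Harmonics}.
Cambridge University Press, 1996.

\bibitem{H2002}
N.~J. Higham.
\emph{Accuracy and Stability of Numerical Algorithms}.
SIAM, 2nd edition, 2002.

\bibitem{KR2011}
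B.~Klartag and O.~Regev.
Quantum one-way communication can be exponentially stronger than classical communication.
In \emph{Proc. STOC}, 2011.

\bibitem{LF2026}
Y.~Liu and M.~Fasi.
Three mixed-precision preconditioners for CholeskyQR.
arXiv:2611.32915, 2026.

\bibitem{RY1997}
N.~Roytwarf and Y.~Yomdin.
Bernstein classes.
\emph{Ann. Inst. Fourier}, 47(3):825--858, 1997.

\bibitem{SCKD2014}
E.~Solomonik, E.~Carson, N.~Knight, and J.~Demmel.
Tradeoffs between synchronization, communication, and computation in parallel linear algebra computations.
In \emph{Proc. SPAA}, 2014.

\bibitem{SW2002}
A.~Stathopoulos and K.~Wu.
A block orthogonalization procedure with constant synchronization requirements.
\emph{SIAM J. Sci. Comput.}, 23(6):2165--2182, 2002.

\bibitem{TWW1988}
J.~F. Traub, G.~W. Wasilkowski, and H.~Wo\'zniakowski.
\emph{Information-Based Complexity}.
Academic Press, 1988.

\bibitem{YNYF2015}
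Y.~Yamamoto, Y.~Nakatsukasa, Y.~Yanagisawa, and T.~Fukaya.
Roundoff error analysis of the CholeskyQR2 algorithm.
\emph{Electron. Trans. Numer. Anal.}, 44:306--326, 2015.

\bibitem{YTD2015}
I.~Yamazaki, S.~Tomov, and J.~Dongarra.
Mixed-precision Cholesky QR factorization and its case studies on multicore CPU with multiple GPUs.
\emph{SIAM J. Sci. Comput.}, 37(3):C307--C330, 2015.

\end{thebibliography}

\end{document}
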